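# Navigating by Facet Calls Alone: Nearly Tight Bounds in Abstract Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

The facets of an argumentation framework are the arguments on which its extensions disagree. They have been proposed as an inexpensive substitute for counting when a user navigates to an extension by approving and disapproving arguments. We determine what this substitution costs the user.

Suppose that a framework has $n$ facets and that an optimal strategy needs $k$ decisions. With extension counts, $k^2$ decisions are known to suffice. We consider navigators that access the framework only through *facet calls*, which return the credulously and skeptically accepted arguments under hypothetical decisions. We give a randomized navigator with polynomially many calls and $O(\min\{n,k^{3/2}\sqrt n\})$ expected decisions.

Our main result is that this is optimal up to polylogarithmic factors, whenever $k$ is at least a sufficiently large power of $\log n$. The lower bound needs no complexity assumption and tolerates quasi-polynomially many calls. It holds for frameworks of size polynomial in $n$ under admissible, complete, stable, preferred, semi-stable and stage semantics. In particular, these navigators can need about $\sqrt n$ decisions where counting needs polylogarithmically many.

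## 1 Introduction

An abstract argumentation framework [11] consists of arguments and attacks between them. A semantics selects the sets of arguments that can be held together, called *extensions*. There are often too many extensions to list, and counting them is hard [15].

Fichte et al. [13] proposed to explore the extensions through *facets*, the arguments that are credulously but not skeptically accepted. A user approves or disapproves a facet, and the set of facets shrinks. Once no facet is left, the user has arrived at a single extension. The *significance* of a decision is the fraction of facets that it removes. Facets and significance can be computed within the polynomial hierarchy [13], which makes them attractive as a replacement for counting.

This comparison accounts for the work of the solver. It leaves open the work of the user, who has to make the decisions.

**Example 1.** Four destinations, *Oslo*, *Tromsø*, *Rome* and *Capri*, attack each other. So do the attributes *north* and *south*, and the attributes *capital* and *island*. Each destination is in mutual conflict with the two attributes it lacks. There are four stable extensions, one per destination, and all eight arguments are facets.

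Asking about the destinations in turn can take three decisions, whereas asking about *north* and *capital* takes two. Significance detects this without counting. Either decision on *north* removes four facets, while disapproving *Oslo* removes only one.

Can facets always replace counting in this way? The answer should not depend on one particular score, since a system could look several decisions ahead, average over random routes, or enumerate some extensions first. We therefore allow every randomized strategy that learns about the framework only by computing facets under hypothetical decisions of its choice. We call such a strategy a *facet navigator*. It does not read or modify the attack relation.

Throughout, $n$ is the number of facets. The *depth* $k$ is the worst-case number of decisions of an optimal strategy that knows the framework.

**Contributions.** Table 1 summarizes the results.

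1. For every semantics, we give a facet navigator that makes $O(n^3)$ facet calls and asks for $O(\min\{n,k^{3/2}\sqrt n\})$ decisions in expectation. It need not know $k$.
2. We prove a lower bound that matches in both parameters, up to polylogarithmic factors, for six standard semantics and all $k$ above a polylogarithmic threshold. The hard frameworks have polynomial size, and all of their arguments are available to the navigator. This separates facet calls from counting exponentially in the number of decisions.
3. We show that choosing greedily by significance is much worse than the best facet navigator. It can take $\Omega(n/\log n)$ decisions on symmetric frameworks of depth $O(\log n)$.

| Strategy | Decisions | Conditions | Reference |
|---|---|---|---|
| Greedy by significance | $\Omega(n/\log n)$ | already for $k=O(\log n)$; nai, stab, pref, semi, stag | Theorem 18 |
| Best facet navigator | $O(\min\{n,k^{3/2}\sqrt n\})$ | every semantics | Theorem 6 |
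| Every facet navigator | $\Omega(\min\{n,k^{3/2}\sqrt n\}/\log^{13}n)$ | $k\ge c\log^6 n$; adm, comp, stab, pref, semi, stag | Theorem 16 |
| Greedy by extension counts | at most $\min\{n,k^2\}$ | every semantics | known; Remark 4 |

*Table 1: Worst-case expected number of decisions with at most $n$ facets and depth at most $k$. Facet navigators make polynomially many calls, and the constants in the third row depend on the polynomial.*

**Related Work.** Faceted navigation was introduced for answer-set programming [1] and has been implemented for argumentation [9]. Fichte, Gaggl and Rusovac [14] compare weights that count solutions with weights that count facets. They show that the latter lack several desirable properties of a single navigation step. We bound the length of the entire navigation.

Navigation is an instance of exact learning with membership queries [2]. For a known class, the optimal number of queries was bounded by Moshkov [19] and Hegedüs [17], and greedy counting was analyzed in [3, 7]. Bshouty [6] asks which oracles permit learning with an optimal number of queries.

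Facet calls are polynomially equivalent to the weak consistency oracle of Daskalakis and Golowich [10]. Lower bounds for such oracles are known in online learning [4, 18]. Attias, Hanneke and Ramaswami [4] hide a sequence of nested regions in an infinite domain, and their transductive lower bounds allow linearly many calls. The closest result is due to Wu [20]. For $n$ instances and $2^{\lfloor n^\beta\rfloor}$ hypotheses, with $0<\beta<1$ fixed, polynomially many weighted optimization calls give an optimal transductive mistake bound of $\Theta(n^{(1+\beta)/2})$.

In these online problems an adversary fixes the order of the instances. A navigator selects its own questions, so our construction has to contain good questions and conceal them. It must also be realized by a small framework, in which any auxiliary argument could give the secret away.

Our algorithm uses the reweighting method of Clarkson [8], as applied to hitting sets by Brönnimann and Goodrich [5]. The pointer cycles in our lower bound are inspired by the pointer functions of Göös, Pitassi and Watson [16].

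## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$, and $\log$ has base two. For a binomial variable $Y$ with mean $\mu$, we use the Chernoff bounds $\Pr[Y\ge2\mu]\le e^{-\mu/3}$ and $\Pr[Y\le(1-\delta)\mu]\le e^{-\delta^2\mu/2}$.

**Abstract Argumentation.** An *argumentation framework* (AF) is a finite directed graph $F=(A,R)$. A set $E\subseteq A$ *defends* an argument if it attacks all attackers of that argument. The *range* of $E$ consists of $E$ and the arguments it attacks. We use the following semantics.

- A set without internal attacks is *conflict-free*. A maximal such set is *naive* (nai).
- A conflict-free set that defends its members is *admissible* (adm). It is *complete* (comp) if it also contains everything it defends. A maximal admissible set is *preferred* (pref).
- A conflict-free set with range $A$ is *stable* (stab).
- The sets of inclusion-maximal range are *semi-stable* (semi) among the admissible sets, and *stage* (stag) among the conflict-free sets.

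The set of extensions under a semantics $\sigma$ is $\sigma(F)$. If $F$ has a stable extension, then its stable, semi-stable and stage extensions coincide.

**Facets and Significance.** A *route* $\rho$ is a set of approvals $a$ and disapprovals $\bar a$. Let $\sigma^\rho(F)$ consist of the extensions that contain all approved and no disapproved arguments. If this set is nonempty, let $\mathrm{Cred}^\rho$ be its union and $\mathrm{Skep}^\rho$ its intersection. The *facets under $\rho$* form the set $\mathcal F^\rho=\mathrm{Cred}^\rho\setminus\mathrm{Skep}^\rho$, and the facets of $F$ are those under the empty route. Following [13], the *significance* of approving $a\in\mathcal F^\rho$ is

$$\mathbb S^\rho[a]=1-|\mathcal F^{\rho\cup\{a\}}|\,/\,|\mathcal F^\rho|,$$

and $\mathbb S^\rho[\bar a]$ is defined in the same way.

**Decision Trees.** For a nonempty $V\subseteq\{0,1\}^m$, let $D(V)$ be the least depth of a decision tree that queries positions and sends distinct members of $V$ to distinct leaves. Then $|V|\le2^{D(V)}$, and passing to a subset does not increase $D$. We identify extensions with their characteristic vectors on the facets and call $D(\sigma(F))$ the *depth* of $F$.

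## 3 Facet Navigation

A user has a fixed extension $E^*\in\sigma(F)$ in mind. A *decision* on an argument $a$ tells us whether $a\in E^*$.

**Definition 2.** A *facet call* takes any route $\rho$. It reports that $\sigma^\rho(F)$ is empty, or else returns $\mathrm{Cred}^\rho$ and $\mathrm{Skep}^\rho$. A *facet navigator* is a randomized algorithm that receives $A$ and $\sigma$, but not $R$. It makes facet calls and asks for decisions, adaptively and in any order, and then outputs a guess for $E^*$.

The routes in the calls need not agree with the user's decisions, and the navigator's own computation is unrestricted. If $\sigma^\rho(F)$ is nonempty, then $n+1$ calls produce one of its members, by fixing one facet after another.

We begin with a standard observation [17, 19]. A *test set* for a vector $h$ is a set of positions on which every member of $V\setminus\{h\}$ differs from $h$ somewhere. The vector $h$ need not belong to $V$.

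**Lemma 3.** *For every $h$, there is a set of at most $D(V)$ positions on which at most one member of $V$ agrees with $h$. Hence $h$ has a test set of size at most $D(V)+1$.*

*Proof.* Take the positions on the path of $h$ in an optimal tree. If a member other than $h$ reaches the same leaf, add a position where it differs from $h$. ∎

This yields the known guarantee for counting [3, 7].

**Remark 4.** Always asking about the facet that splits the remaining extensions most evenly takes at most $k^2$ decisions. Indeed, apply Lemma 3 to the majority vector of the remaining set $V'$. Some position has a minority of size at least $(|V'|-1)/k$. Thus each decision multiplies $|V'|-1$ by at most $1-1/k$, and $(2^k-1)e^{-k}<1$.

Section 3.1 gives our navigator. Sections 3.2 and 3.3 construct the hard frameworks, and Section 3.4 proves the lower bound.

### 3.1 An Upper Bound

Let $V=\sigma(F)\subseteq\{0,1\}^n$. We assume $n\ge2$, the other cases being trivial. First, we find test sets without involving the user.

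**Lemma 5.** *There is a randomized procedure that, given $h$ and $s\in[n]$, makes $O(sn\log^2n)$ facet calls and either fails or returns a test set for $h$ of size at most $4s^2$. If $s>D(V)$, it fails with probability at most $1/(40n)$.*

*Proof.* Give every position weight one. In each round, draw a set $S$ by taking $4s^2$ independent samples in proportion to the weights. With $O(n)$ calls, search for an $x\in V\setminus\{h\}$ that agrees with $h$ on $S$. If there is none, return $S$. Otherwise, let $\Delta$ be the set of positions where $x$ and $h$ differ. If $\Delta$ carries at most a $1/(2s)$ fraction of the weight, double the weights on $\Delta$. If it carries more, the round is *wasted*.

Suppose $s>D(V)$. By a union bound over $V$, a round is wasted with probability at most $2^se^{-2s}<1/2$. By Lemma 3, a fixed set of at most $s$ positions meets every $\Delta$. After $i$ doublings, one of these positions has weight at least $2^{i/s}$, whereas the total weight is at most $n(1+1/(2s))^i$. Hence $i\le6s\ln n$.

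It follows that $O(s\log^2n)$ rounds suffice with probability at least $1-1/(40n)$. The procedure reports failure after that many rounds. ∎

**Theorem 6.** *For every semantics, there is a facet navigator that always identifies $E^*$. On an AF with $n$ facets and depth $k$, it makes $O(n^3)$ calls and asks for $O(\min\{n,k^{3/2}\sqrt n\})$ decisions in expectation. It need not know $k$.*

*Proof.* One call determines the facets. For $s=1,2,4,\dots$ up to $n$, the navigator makes the following attempt.

1. Ask about $\lceil s^{3/2}\sqrt n\rceil$ independent, uniformly random facets. Let $h$ be an extension that agrees with the answers.
2. Repeat at most $\lfloor4\sqrt{n/s}\rfloor+1$ times. Compute a test set for $h$ by Lemma 5, and abandon the attempt if this fails. Ask about all positions of the test set. If the answers agree with $h$, output $h$. Otherwise, correct $h$ at the positions where they disagree.

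If all attempts fail, it asks about the remaining facets. Questions whose answers follow from earlier decisions are skipped, so there are at most $n$ decisions. The output is correct by the definition of a test set. The bound on the calls follows from Lemma 5.

Consider an attempt with $s>k$. The probability that some extension at Hamming distance more than $4\sqrt{n/s}$ from $E^*$ survives Step 1 is at most $2^se^{-4s}\le1/8$. Step 2 has at most $5n$ iterations, so it is abandoned with probability at most $1/8$. Every other iteration ends the navigation or moves $h$ closer to $E^*$. Thus the attempt succeeds with probability at least $3/4$.

An attempt costs $O(s^{3/2}\sqrt n)$ decisions. So does the final step, if we regard it as an attempt with $s>n$. From the first $s>k$ onwards, this cost grows by a factor $2^{3/2}$ per attempt, while the probability of continuing shrinks by a factor of at least $4$. The expected total is $O(k^{3/2}\sqrt n)$. ∎

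### 3.2 From Formulas to Frameworks

We construct the hard instances as CNF formulas. The following variant of the standard translation [12] turns them into AFs.

**Definition 7.** Let $\Psi$ be a satisfiable CNF over $m$ variables that contains the clause $v\lor\neg v$ for every variable $v$. The arguments of $F_\Psi$ are the $2m$ literals, the clauses, and two further arguments $\varphi$ and $\psi$. The attacks are as follows.

- Every literal attacks its negation and the clauses that contain it.
- Every clause attacks itself and $\varphi$.
- The argument $\varphi$ attacks $\psi$, and $\psi$ attacks itself and all literals.

Let $V$ be the set of models of $\Psi$. For $x\in V$, let $E_x$ consist of $\varphi$ and the literals true in $x$. A *consistency query* asks whether a given partial assignment is satisfied by some member of $V$.

**Lemma 8.** *The stable, preferred, semi-stable and stage extensions of $F_\Psi$ are the sets $E_x$ with $x\in V$. The admissible and complete extensions are these sets and $\emptyset$.*

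*Under each of these six semantics, $F_\Psi$ has at most $2m+1$ facets and depth at most $D(V)+1$. A facet call can be answered with $2m+1$ consistency queries.*

*Proof.* Each $E_x$ is conflict-free and attacks all other arguments, so it is stable. Conversely, let $E\ne\emptyset$ be admissible. It contains only literals and possibly $\varphi$. A literal needs $\varphi$ as its defender against $\psi$, so $\varphi\in E$. To defend $\varphi$, the set $E$ must contain a literal of every clause. Hence $E=E_x$ for a model $x$. The empty set is complete because every argument is attacked.

This gives the extensions and the number of facets. For the depth, ask about $\varphi$ first.

Whether $\emptyset$ satisfies a route can be read off the route. For the sets $E_x$, a route is either evidently unsatisfiable or amounts to a partial assignment for $x$. Querying this assignment and its at most $2m$ extensions by one literal determines the answer to the call. ∎

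### 3.3 A Hard Family

The family consists of $T$ stages followed by a target $t$, which will be the user's choice. At each stage, the undetermined part of a vector is divided into zones. A member of the stage may fill a limited number of cells in each zone freely.

These members act as decoys, since they satisfy the queries that demand few filled cells. A query that demands more has to guess a hidden subset of the zone. Queries therefore reveal the current stage but not the later ones. The user can move the navigator on, but filled cells of $t$ are rare. In contrast, a strategy that knows the family finds the stage by binary search.

**Parameters.** Fix integers $L\ge2$ and $g\ge\max\{L+1,10\}$, and a real $\kappa$ with $1\le\kappa\le2^L/4$. Up to powers of $g$, the depth will be at most $\kappa$, and the navigator will pay $\kappa^2$ decisions per stage. Put

$$\alpha=\kappa^{1/L},\qquad T=2^L,\qquad G=16g,\qquad b=18g^2,\qquad b_\ell=\lceil b\alpha^\ell\rceil,$$

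$$K=\sum_{\ell=0}^L(b_\ell+2),\qquad N=\lceil K^2(4/\alpha)^L\rceil,\qquad W=N(\alpha/4)^L.$$

Using $(1-1/L)^L\ge1/4$, we have

$$1\le\alpha\le2-2/L,\qquad \max\{3b,b\kappa\}\le K\le19g^3\kappa,\qquad K^2\le W\le K^2+1. \tag{1}$$

Moreover, $T,K\le N$ and $\log N=O(g)$.

**Cells and words.** A vector consists of $N$ *cells* of $r=\lceil\log(2+2G+KN(N+2))\rceil$ bits each. Its length is $m=rN=O(g^7\kappa4^L)$. We fix three disjoint kinds of $r$-bit words.

- The *blank* word is $0^r$.
- The *plain* words form $G$ disjoint pairs. The two words in a pair are bitwise complements of each other.
- There is one *link word* for each choice of an *index* in $\{0,\dots,K-1\}$, a *successor* in $[N]$ and an *entry* in $\{0,\dots,N+1\}$.

We cut the indices into consecutive *segments* $0,\dots,L$, where segment $\ell$ has length $b_\ell+2$.

**Random labels.** Take a complete binary tree of height $L$. Its leaves have height zero and are numbered $0,\dots,T-1$ from left to right. An inner node $u$ has a left child $u0$ and a right child $u1$.

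Independently, each cell takes a random walk down from the root. At an inner node of height $\ell$, it moves to each child with probability $\alpha/4$. With probability $(8b/W)(\alpha/2)^\ell$, it stops and becomes a *post* of that node. Otherwise, it stops and is *idle* at that node. By (1), the last outcome has probability at least

$$1-\alpha/2-8b/W\ \ge\ 1/(2L). \tag{2}$$

A cell that reaches a leaf becomes a *key* of that leaf with probability $8g/W$. Posts and keys are called *lit*. Let $X_u$ be the set of cells that visit the node $u$.

Independently of all this, each cell receives a fair *coin* and possibly a *colour*. Each of $G+1$ colours has probability $g/K$, and with the remaining probability the cell has no colour. The walk, its outcome, the coin and the colour form the *label* of the cell.

The labelling is *regular* if the following conditions hold.

- For every leaf $\tau$, the set $X_\tau$ has at least $3W/4$ cells, at most $G$ keys, and at most $2(G+1)gW/K$ coloured cells.
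- Every inner node of height $\ell$ has more than $b_\ell$ posts.

**Lemma 9.** *The labelling is regular with probability greater than $9/10$.*

*Proof.* The four kinds of counts are binomial, with means $W$, $8g$, $(G+1)gW/K$ and $8b\,2^\ell\ge8b_\ell$. By the Chernoff bounds, each requirement fails with probability at most $e^{-g}$. There are fewer than $4T\le2^{g+1}$ requirements, and $2(2/e)^g<1/10$. ∎

**The target.** In the vector $t$, cells that are not lit are blank, and posts hold a fixed plain word. The $i$-th key of a leaf, in the order of the cells, holds a word from pair $\min\{i,G\}$. Its coin selects which of the two.

**Stages and zones.** The *stages* are the leaves $0,\dots,T-1$ and a final stage $T$. A node $u$ is *open* at a stage $\tau<T$ if $u=\tau$, or if $u$ is an inner node and $\tau$ lies in the subtree of $u0$. No node is open at stage $T$.

Put $Z_u=X_u\setminus X_{u0}$ for inner nodes and $Z_u=X_u$ for leaves. The *zones* of stage $\tau$ are the sets $Z_u$ with $u$ open at $\tau$, and the height of a zone is that of its node. The zones of a stage are pairwise disjoint and have distinct heights. Their union is denoted by $Z(\tau)$.

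**Lemma 10.** *Let $\tau<\tau'\le T$.*

1. *Every zone of $\tau'$ is contained in a zone of $\tau$ that has at least the same height and belongs to an inner node. In particular, $Z(\tau')\subseteq Z(\tau)\setminus X_\tau$.*
2. *If an inner node $u$ is open at $\tau$ but not at $\tau'$, then all cells that stop at $u$ lie outside $Z(\tau')$.*

*Proof.* Both statements are trivial for $\tau'=T$. Otherwise, let $w$ be the lowest common ancestor of $\tau$ and $\tau'$. It is open at $\tau$ but not at $\tau'$. A node that is open at $\tau'$ either lies above $w$, and is then open at $\tau$, or lies in the subtree of $w1$. In the second case, its zone is contained in $X_{w1}\subseteq Z_w$. This proves the first statement.

A cell that stops at $u$ belongs to $Z_u$, and hence to no other zone of $\tau$. It does not belong to $X_{w1}$ either: this is clear for $w=u$, and follows from $X_{w1}\subseteq Z_w$ for $w\neq u$. So it lies in no zone of $\tau'$. ∎

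**The family.** Fix a stage $\tau<T$ and a vector $x$. A *link* is a cell of $X_\tau$ that holds a link word. Every other nonblank cell of $Z(\tau)$ is a *stray*. Consider the following conditions.

- **(C1)** Every cell holds a blank, plain or link word, and $x$ agrees with $t$ outside $Z(\tau)$.
- **(C2)** No two strays in $X_\tau$ hold words from the same pair.
- **(C3)** No two links have the same index. The successor of a link with index $i$ is a link with index $i+1\bmod K$.
- **(C4)** For every zone, of height $\ell$ say, the following holds. A link with the first index of segment $\ell$ has entry $0$, and a link with its last index has entry $N+1$. If two links have indices $i,i+1$ in this segment and entries $z,z'$, then no stray $j$ of the zone satisfies $z<j<z'$.
- **(C5)** For every colour, some cell of $X_\tau$ with that colour is nonblank.

Let $V_\tau$ be the set of vectors that satisfy (C1)–(C5). Put $V_T=\{t\}$ and

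$$V=V_0\cup\dots\cup V_T.$$

We also need a version of $V_\tau$ that does not depend on the colours. Let $U_\tau$ be the set of vectors that satisfy (C1)–(C4) and have at least one link.

**Lemma 11.** *Let $\tau<T$. Every $x\in V_\tau$ has a coloured link, so $V_\tau\subseteq U_\tau$. Every $x\in U_\tau$ has exactly $K$ links, which form one cycle. A zone of height $\ell$ contains at most $b_\ell$ strays of such an $x$, and each of them occurs as an entry in segment $\ell$.*

*Proof.* By (C1) and (C2), there are at most $G$ strays in $X_\tau$. By (C5), there are at least $G+1$ coloured nonblank cells in $X_\tau$, so one of them is a link. The statement on the cycle follows from (C3).

Suppose that a stray $j$ is not an entry of the segment of its zone. Then the first entry greater than $j$ and the entry before it violate (C4). The first and last entries are not cells, so at most $b_\ell$ strays can be listed. ∎

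The family has a small description without auxiliary variables, and it has small depth.

**Lemma 12.** *The set $V$ is the set of models of a CNF with $N^{O(1)}$ clauses over its $m$ bits. If the labelling is regular, then $D(V)=O(g^6\kappa)$. The implied constants are absolute.*

*Proof.* Each of (C1)–(C4) is a conjunction of conditions on at most three cells. Since $2^r=O(N^3)$, they can be expressed by $N^{O(1)}$ clauses. Condition (C5) is one positive clause per colour. Thus every $V_\tau$ has a CNF of this size.

For a vector $x$, let $\tau(x)$ be the first leaf $\tau$ such that $x$ and $t$ differ on $X_\tau$, or $T$ if there is none. A vector in $V_\tau$ agrees with $t$ on all earlier leaves by Lemma 10. If $\tau<T$, it has a link in $X_\tau$, which $t$ has not. Hence $x\in V$ if and only if

$$\tau(x)=\tau\ \Longrightarrow\ x\in V_\tau\qquad\text{for all }\tau\le T.$$

Each premise is a disjunction of at most $m$ conjunctions of literals. Distributing these over the clauses of $V_\tau$ gives the required CNF.

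To identify an unknown $x\in V$, descend from the root. At an inner node $u$ of height $\ell$, read $b_\ell+1$ posts of $u$. Go left if one of them is blank, and right otherwise.

If $\tau(x)$ lies in the subtree of $u0$, these posts lie in the zone $Z_u$, and one is blank by Lemma 11. If $\tau(x)$ lies in the subtree of $u1$, then $u$ was open at an earlier stage and no longer is. By Lemma 10, $x$ then agrees with $t$ on the posts, so none is blank. Thus the descent ends at the leaf $\tau(x)$, unless $x=t$.

Now read the coloured cells of the leaf reached. If none holds a link word, then $x=t$. Otherwise, follow the cycle of links and read all cells named by the entries. By Lemma 11 and (C1), this determines $x$. In total, we read at most $3K+2(G+1)gW/K=O(g^2K)$ cells, which is $O(g^6\kappa)$ bits. ∎

### 3.4 The Lower Bound

We now bound the success of an algorithm that knows the parameters but not the labels. It may read a whole cell of $t$ for the price of one decision.

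**Lemma 13.** *Suppose that an algorithm makes at most $Q$ consistency queries to $V$ and reads at most $d$ cells of $t$. The probability that the labelling is regular and the algorithm outputs $t$ is at most*

$$\frac d{\kappa^2T}+(Q+1)(G+1)e^{-g}.$$

*Proof.* By averaging, we may assume that the algorithm is deterministic. We also assume that it keeps to its budgets whatever answers it receives.

We run it against a simulator. The simulator maintains a current stage $\tau$, initially $0$, and stops when $\tau=T$. It discloses information about the labels as follows, and everything disclosed so far is called the *view*.

*Entering a stage.* On entering $\tau$, it discloses the zones of $\tau$ and the labels of all cells outside $Z(\tau)$. The cells of a leaf lie either all inside or all outside $Z(\tau)$, so the view determines $t$ outside $Z(\tau)$. By Lemma 10, it also determines $V_0,\dots,V_{\tau-1}$ and $U_\tau$.

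*Queries.* It answers a query $\rho$ with yes exactly if some member of $V_0\cup\dots\cup V_{\tau-1}\cup U_\tau$ satisfies $\rho$. This discloses nothing new.

*Reads.* Reads are answered truthfully. When the algorithm reads a cell of $Z(\tau)$ that has been neither read nor disclosed as lit, the simulator discloses whether it is lit. If so, the cell is a *hit*, and its walk is disclosed. If the hit is a key, the simulator also discloses which cells are keys of the same leaf, together with their coins.

*Advancing.* After each read, it repeatedly increases $\tau$ by one as long as $\tau<T$ and one of the following holds.

- **(A)** Some zone of $\tau$, of height $\ell$ say, contains at least $\alpha^\ell$ hits.
- **(B)** At least $W/4$ cells of $X_\tau$ have been read.

Every disclosure is an intersection of events about single cells, and the view determines what is disclosed next. Therefore *the labels remain independent conditioned on the view*.

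Consider a cell in a current zone $Z_u$. Its colour is undisclosed. Unless the cell has been disclosed as lit, the view says only that it lies in $Z_u$ and that certain lit outcomes did not occur. Excluding lit outcomes cannot make the cell more likely to be lit, or less likely to be idle at $u$.

**Claim 14.** *The simulator reaches stage $T$ with probability at most $d/(\kappa^2T)$.*

**Proof of Claim.** The sets $X_\tau$ of different leaves are disjoint, so rule (B) applies at most $4d/W$ times.

A node $u$ of height $\ell$ is open at no more than $2^\ell$ stages. When $Z_u$ first triggers rule (A), charge $(2/\alpha)^\ell$ to each of its hits. There are at least $\alpha^\ell$ of them, so this pays for all advances caused by $Z_u$. By Lemma 10, a hit made in a zone of height $\ell$ later lies only in zones of height at most $\ell$. It is charged at most once for each node on its walk, so its total charge is at most $g(2/\alpha)^\ell$.

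A cell that visits a node of height $\ell$ reaches height $i$ with probability $(\alpha/2)^{\ell-i}$. It then becomes lit at that height with probability at most $(8b/W)(\alpha/2)^i$. Summing over $i$, it is lit with probability at most $g(8b/W)(\alpha/2)^\ell$. Conditioning on the zone of the node at most doubles this probability.

Hence the expected charge caused by one read is at most $16bg^2/W$. The expected number of advances is at most

$$d\cdot\frac{16bg^2+4}{W}\ \le\ d\cdot\frac{17bg^2}{b^2\kappa^2}\ \le\ \frac d{\kappa^2}.$$

The claim follows from Markov's inequality. ◁

**Claim 15.** *For each query, conditioned on the view, the probability that the labelling is regular and the simulator answers wrongly is at most $(G+1)e^{-g}$.*

**Proof of Claim.** We may assume that the view is compatible with a regular labelling. Let $\rho$ be the query and $\tau<T$ the current stage. Neither (A) nor (B) holds. In particular, $X_\tau$ contains no hit.

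Suppose first that the answer is yes. It is correct if a member of an earlier stage satisfies $\rho$. Otherwise, choose from the view an $x\in U_\tau$ that satisfies $\rho$. The colours of its $K$ links are undisclosed. They miss some colour with probability at most $(G+1)(1-g/K)^K\le(G+1)e^{-g}$. If they miss none, then $x\in V_\tau$ and the answer is correct.

Suppose next that the answer is no. Since $V_\tau\subseteq U_\tau$, it is wrong only if some $y\in V_{\tau'}$ with $\tau<\tau'\le T$ satisfies $\rho$. By Lemma 10, any such $y$ agrees with $t$ on $X_\tau$ and outside $Z(\tau)$.

Say that $\rho$ *touches* a cell if it fixes one of its bits, and *fills* the cell if it fixes one of its bits to $1$. We distinguish three cases, and the view determines which one applies.

**(I)** *For some inner node $u$ of height $\ell$ that is open at $\tau$, the query fills more than $b_\ell$ cells of $Z_u$.*

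If $y$ exists, then $u$ is not open at $\tau'$, by Lemma 11. By Lemma 10, $y$ agrees with $t$ on all cells that are idle at $u$, so these cells are blank in $y$. Thus the answer can be wrong only if no filled cell is idle at $u$.

The zone $Z_u$ contains fewer than $\alpha^\ell$ hits. Each hit discloses at most $G$ lit cells, all with the same walk as the hit. Hence at least $(b-G)\alpha^\ell\ge2Lg$ filled cells of $Z_u$ have not been disclosed as lit. By (2), each of them is idle at $u$ with probability at least $1/(2L)$, independently. None of them is idle at $u$ with probability at most $e^{-g}$.

**(II)** *The query leaves fewer than $K$ cells of $X_\tau$ untouched.*

We have $|X_\tau|\ge3W/4$ and $K\le W/4$, and fewer than $W/4$ cells of $X_\tau$ have been read. So $\rho$ touches at least $W/4$ unread cells of $X_\tau$. Select one fixed bit in each.

These cells are keys independently, each with probability $8g/W$. Given the set of keys, the selected bit of each key agrees with $\rho$ with probability $1/2$, independently, because its coin chooses between complementary words. Hence $t$ agrees with $\rho$ on $X_\tau$ with probability at most

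$$(1-4g/W)^{W/4}\le e^{-g}.$$

This bounds the probability that $y$ exists.

**(III)** *Neither (I) nor (II) holds.*

Assume that the labelling is regular and that $y$ exists. We change $y$ into a vector $x$ as follows. In the zones of $\tau$ other than $X_\tau$, make every cell blank that $\rho$ does not fill. In $X_\tau$, reserve $K$ untouched cells for links.

A zone of height $\ell\ge1$ now has at most $b_\ell$ strays. The strays in $X_\tau$ are at most $G\le b_0$ keys, with words from distinct pairs. Write a cycle of link words into the reserved cells. In the segment of each zone, use the entry $0$, then the strays of the zone in increasing order, and then $N+1$ until the segment ends. The entries of the other segments are arbitrary.

The vector $x$ belongs to $U_\tau$ and satisfies $\rho$. This contradicts the answer no, so no error occurs in this case. ◁

The real run coincides with the simulated run until the simulator errs or reaches stage $T$. If the simulated run ends at a stage $\tau<T$, its output is determined by the view and touches every cell. By the calculation in Case (II), the probability that the labelling is regular and this output equals $t$ is at most $e^{-g}$. Adding the bounds of Claims 14 and 15 proves the lemma. ∎

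It remains to choose the parameters.

**Theorem 16.** *There is a constant $c$ with the following property. Let $n,k,q\ge2$ be integers, put $\lambda=\log(nq)$, and suppose that $k\ge c\lambda^6$ and $n\ge c\lambda^7$. Let $\sigma\in\{\mathrm{adm},\mathrm{comp},\mathrm{stab},\mathrm{pref},\mathrm{semi},\mathrm{stag}\}$.*

*Then there is a distribution over pairs $(F,E^*)$ with $E^*\in\sigma(F)$, where $F$ has at most $n^c$ arguments, at most $n$ facets and depth at most $k$, such that the following holds. Every facet navigator that makes at most $q$ calls and asks for at most*

$$\frac{\min\{n,\ k^{3/2}\sqrt n\}}{c\,\lambda^{13}}$$

*decisions outputs $E^*$ with probability less than $1/3$.*

*Proof.* By Section 3.3, there is an absolute constant $C\ge1$ such that $2m+1\le Cg^7\kappa4^L$, and $D(V)+1\le Cg^6\kappa$ for regular labellings. Put

$$g=\lceil10\lambda\rceil,\qquad n'=\frac n{Cg^7},\qquad k'=\frac k{Cg^6},\qquad\kappa=\min\{k',(n'/64)^{1/3}\}.$$

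For large enough $c$, we have $\kappa\ge1$. Let $L$ be the largest integer with $\kappa4^L\le n'$. Then

$$2^L>\tfrac12\sqrt{n'/\kappa}\ge4\kappa .$$

So $L\ge2$ and $\kappa\le2^L/4$. Also $L\le\log n$, so $g\ge\max\{L+1,10\}$.

Draw a labelling conditioned on being regular. Let $\Psi$ be the CNF of Lemma 12 together with the clauses $v\lor\neg v$. Pad it with repeated clauses, each giving its own argument, so that the set of arguments does not depend on the labelling. Let $F=F_\Psi$ and $E^*=E_t$. Since $N\le n$, Lemmas 8 and 12 give the bounds on the arguments, the facets and the depth.

By Lemma 8, a navigator with $q$ calls and $d$ decisions yields an algorithm with $Q\le qn$ consistency queries and $d$ reads. Our choice of $g$ gives $(Q+1)(G+1)e^{-g}\le1/20$. If $d\le\kappa^2T/4$, then Lemmas 9 and 13 show that the success probability is less than

$$\frac{10}9\Bigl(\frac14+\frac1{20}\Bigr)=\frac13.$$

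Finally,

$$\frac{\kappa^2T}4\ \ge\ \frac{\kappa^{3/2}\sqrt{n'}}8\ =\ \frac18\min\Bigl\{k'^{\,3/2}\sqrt{n'},\ \frac{n'}8\Bigr\}.$$

For large enough $c$, this is at least the stated number of decisions. ∎

A navigator that makes at most $q$ calls and is always correct must therefore exceed this number of decisions with probability greater than $2/3$. Together with Theorem 6, this gives the following.

**Corollary 17.** *Let $\sigma$ be one of the six semantics of Theorem 16. Consider always-correct facet navigators on AFs with at most $n$ facets, with a fixed polynomial budget of calls that is large enough for Theorem 6.*

1. *On AFs of depth at most $k$, the optimal worst-case expected number of decisions is $\min\{n,k^{3/2}\sqrt n\}$ up to a factor $O(\log^{13}n)$, provided that $k$ is at least a sufficiently large multiple of $\log^6n$.*
2. *Every such navigator needs $\Omega(\sqrt n/\log^4n)$ expected decisions on some AF of size $n^{O(1)}$ on which counting needs $O(\log^{12}n)$.*
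3. *The optimal worst-case ratio of expected decisions to depth is $n^{2/3}$, up to polylogarithmic factors.*

*Proof.* Here $\lambda=\Theta(\log n)$, which gives the first statement. For the second, take $k=\lceil c\lambda^6\rceil$ and use Remark 4. For the third, note that $\min\{n/k,\sqrt{kn}\}\le n^{2/3}$, and apply Theorem 16 with $k=\lceil n^{1/3}\rceil$. ∎

Much larger budgets help little. For quasi-polynomial $q$, the losses in Theorem 16 remain polylogarithmic. For $q=2^{n^\varepsilon}$ with fixed $0<\varepsilon<1/18$, the theorem still forces $\Omega(n^{1/2-4\varepsilon})$ decisions at depth $O(n^{6\varepsilon})$.

## 4 Significance

Theorem 16 applies to every score that can be computed from a moderate number of facet calls. We now show that significance itself does not even attain the bound of Theorem 6.

Call a strategy *significance-guided* if, under the current route $\rho$, it always asks about a facet $a$ for which no facet $a'$ satisfies both $\mathbb S^\rho[a']>\mathbb S^\rho[a]$ and $\mathbb S^\rho[\bar a']>\mathbb S^\rho[\bar a]$. This includes maximizing the minimum, maximum, sum or product of the two values, with any tie-breaking.

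**Theorem 18.** *For infinitely many $n$, there is a symmetric AF without self-attacks that has $n$ facets and depth $O(\log n)$, and on which every significance-guided strategy needs $\Omega(n/\log n)$ expected decisions for a uniformly random $E^*$. This holds under naive, stable, preferred, semi-stable and stage semantics.*

*Proof.* Let $p\ge3$ and $M=4p+1$. Arguments are partial assignments to Boolean variables $x_1,\dots,x_p,y$, and two arguments attack each other if they contradict each other. There are two kinds of arguments.

- The *point arguments* are $M$ copies of each assignment to $x_1,\dots,x_p$.
- The *bit arguments* are the $4p$ assignments to one $x_j$ together with $y$.

Pairwise compatible partial assignments have a common total extension. Hence the naive extensions are the $2^{p+1}$ sets of arguments satisfied by a total assignment. The five semantics coincide on symmetric AFs without self-attacks. All $n=M2^p+4p$ arguments are facets. Three bit arguments determine $x_1$ and $y$, and each further variable takes one more. So the depth is at most $p+2$.

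Suppose that the decisions so far are disapprovals of point arguments, and that the set $I\subseteq\{0,1\}^p$ of remaining points has size at least $2^{p-1}+2$. Then each value of each $x_j$ occurs in at least two points of $I$. We compare the two kinds of facets.

Disapproving a point argument leaves at most $M(|I|-1)+4p<M|I|$ facets. Disapproving a bit argument leaves at least $M|I|$, since all points of $I$ survive with the other value of $y$. Approving a point argument leaves $2p$ facets, whereas approving a bit argument leaves at least $2M$.

Thus the strategy asks about a point argument. With probability greater than $1/2$, its first $2^{p-1}-1$ questions all miss the user's point. The expected number of decisions is therefore $\Omega(2^p)=\Omega(n/\log n)$. ∎

## 5 Conclusion

We determined the number of decisions needed to navigate an AF with polynomially many facet calls. For six standard semantics and depth above a polylogarithmic threshold, it is $\min\{n,k^{3/2}\sqrt n\}$ up to polylogarithmic factors. A navigator based on sampling and reweighting attains this bound, while greedy significance does not. No score computed from polynomially many facet calls recovers the $k^2$ guarantee of counting. The work that facets save the solver can thus reappear as work for the user.

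The lower bound does not cover strategies that inspect the attack relation, add constraints to the framework, or call an optimization solver. Its frameworks have polynomially more arguments than facets, and some of their arguments have many attackers. It would be interesting to know whether frameworks with a near-linear number of arguments are equally hard, and whether reading the attack relation helps a polynomial-time navigator whose only oracle is the facet call.
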